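# Inertial viscosity Tseng method for quasi-monotone variational inequality and fixed point problems without asymptotic regularity: sharp parameter conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the inertial viscosity Tseng method of Abuchu et al., whose convergence theorem presupposes that $\|q_{n+1}-q_n\|\to0$. The cost operator is Lipschitz and quasi-monotone and satisfies a closedness condition at its zeros, without which that theorem is false. We remove the presupposition for a class of quasi-nonexpansive mappings that contains the nonexpansive mappings, the relaxations of demiclosed quasi-nonexpansive mappings, and their compositions with a common fixed point. In infinite dimensions, the method converges strongly for all such data if and only if the viscosity parameters are nonresonant and give no weight to index sets whose gaps tend to infinity. For nonexpansive mappings a weaker second condition suffices, and a sharp threshold appears. If the parameter is $1/(i+1)$ at the index $\lfloor i^a\rfloor$, $a>1$, and $2^{-n}$ at all other indices $n$, then convergence for all data holds exactly when $a<2$. For non-integer $a>2$ these parameters work for every monotone operator and fail for a pseudo-monotone one. For general quasi-nonexpansive mappings no parameters work, and we weaken the presupposition to a condition in the mean.

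**Mathematics Subject Classification:** 47H05; 47H09; 47J20; 47J25; 65K15

**Keywords:** Quasi-monotone operator; Variational inequality; Strong convergence; Viscosity approximation; Asymptotic regularity

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $L,T:H\to H$. We seek a fixed point of $T$ in
$$VI(K,L)=\{q\in K:\langle Lq,z-q\rangle\ge0\ \ \forall z\in K\}.$$
Tseng [16] replaced the two projections of Korpelevich's method [7] by the step
$$z_n=P_K(w_n-\zeta_nLw_n),\qquad p_n=z_n-\zeta_n(Lz_n-Lw_n).\tag{1.1}$$
Weak convergence of this step for quasi-monotone operators was obtained by Liu and Yang [9] under a finiteness assumption on the zeros of $L$. That assumption was relaxed in [18].

Strong convergence is usually produced by the anchoring of Halpern [6] or its viscosity form [12], with parameters $\sigma_n\to0$, $\sum\sigma_n=\infty$. These two conditions suffice if $T$ is replaced by a relaxation $(1-\beta)I+\beta T$; see [10, 13] and, for combinations with extragradient steps, [15]. For an unrelaxed nonexpansive $T$, Wittmann [20] and Xu [21] assumed $\sum|\sigma_{n+1}-\sigma_n|<\infty$ and $\sigma_{n+1}/\sigma_n\to1$, respectively; see also Suzuki [14]. Their arguments compare consecutive iterates. They do not apply to (1.1), which need not be nonexpansive.

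Abuchu et al. [1] combined (1.1) with inertia and the unrelaxed update
$$q_{n+1}=\sigma_nh(q_n)+(1-\sigma_n)Tp_n,$$
for quasi-monotone $L$ and quasi-nonexpansive $T$. Their Theorem 4.6 asserts that $q_n$ converges strongly to a common solution if and only if $\|q_{n+1}-q_n\|\to0$. This condition concerns the unknown iterates, which raises a question: for which mappings and which parameters can it be dropped?

Theorems 4.7 and 4.8 answer this exactly for the critically nonexpansive mappings introduced below, under Assumption 3.1. Two obstructions occur. One is resonance with a plane rotation. The other is concentration of the parameters on a sparse set of indices, and it exists only in infinite dimensions. For nonexpansive $T$, the second obstruction is absent when $L$ is monotone but present when $L$ is pseudo-monotone. For arbitrary quasi-nonexpansive $T$, Theorem 4.6 corrects and strengthens the criterion of [1].

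## 2 Preliminaries

The operator $L$ is *quasi-monotone* if $\langle Lx,y-x\rangle>0$ implies $\langle Ly,y-x\rangle\ge0$. It is *pseudo-monotone* if the same conclusion follows from $\langle Lx,y-x\rangle\ge0$. The Minty set
$$M=\{y\in K:\langle Lz,z-y\rangle\ge0\ \ \forall z\in K\}$$
is closed and convex, and $M\subset VI(K,L)$ when $L$ is continuous. The mapping $T$ is *quasi-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\|Tx-y\|\le\|x-y\|$ for $x\in H$, $y\in F(T)$. Then $F(T)$ is closed and convex. We call $T$ *demiclosed* if $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$ imply $Ty=y$.

We use two classical theorems. A nonexpansive map from a subset of $H$ into $H$ extends to a nonexpansive map on $H$ (Kirszbraun–Valentine [17]). A positive semidefinite Toeplitz kernel on $\{0,1,\dots\}$ has the form $G(i,j)=\int e^{\mathrm i(i-j)\omega}d\nu(\omega)$ for a finite positive measure $\nu$ on $(-\pi,\pi]$ (Herglotz).

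**Definition 2.1** Let $p\in F(T)$. A bounded sequence $(y_k)$ is *critical* if $\|y_k-p\|-\|Ty_k-p\|\to0$. The mapping $T$ is *critically nonexpansive at $p$* if, for every $x\in H$ and every critical sequence,
$$\limsup_k\big(\|Tx-Ty_k\|^2-\|x-y_k\|^2\big)\le0.$$

**Lemma 2.2** *A mapping that is critically nonexpansive at $p$ is quasi-nonexpansive and demiclosed. The class of such mappings is closed under composition. It contains every $T$ with $Tp=p$ of one of the following types:*

1. *$T$ is nonexpansive;*
2. *$T=(1-\beta)I+\beta T_0$, with $0<\beta<1$ and $T_0$ quasi-nonexpansive and demiclosed;*
3. *$\|Tx-p\|\le\kappa\|x-p\|$ for all $x$, with $\kappa<1$.*

*Proof* Constant sequences in $F(T)$ are critical, so $T$ is quasi-nonexpansive. If $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$, then $(y_k)$ is critical, and $x=y$ gives $\|Ty-y\|^2\le0$. If $(y_k)$ is critical for $T_1T_2$, then it is critical for $T_2$ and $(T_2y_k)$ is critical for $T_1$. Adding the two inequalities proves the claim on compositions.

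Type 1 is clear. For type 2,
$$\|Tx-p\|^2\le\|x-p\|^2-\beta(1-\beta)\|x-T_0x\|^2.$$
So a critical sequence has $y_k-Ty_k\to0$, and its weak cluster points $y$ lie in $F(T)$. The corresponding limits in Definition 2.1 equal $\|Tx-y\|^2-\|x-y\|^2\le0$. For type 3, critical sequences converge to $p$. ∎

Let $\sigma_n\in(0,1)$, $\sigma_n\to0$ and $\sum\sigma_n=\infty$, and write $\sigma(I)=\sum_{n\in I}\sigma_n$.

**Definition 2.3** A bounded complex sequence $(a_n)$ is *$\sigma$-null* if $A_n\to0$, where $A_1=0$ and $A_{n+1}=(1-\sigma_n)A_n+\sigma_na_n$. A set of indices is $\sigma$-null if its indicator is. A *block sequence* consists of finite intervals of integers $I_k$ such that $\min I_k\to\infty$ and $\sigma(I_k)$ has a finite positive limit. Its means are
$$E_ka_n=\sigma(I_k)^{-1}\sum_{n\in I_k}\sigma_na_n .$$

Parts (i) and (ii) of the next lemma are a form of the Kushner–Clark condition [8].

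**Lemma 2.4**

(i) *Let $(g_n)$ be bounded and real, with $\limsup_kE_kg_n\le0$ for every block sequence. If $c>0$ and $a_{n+1}\le(1-c\sigma_n)a_n+\sigma_ng_n$ for large $n$, then $\limsup a_n\le0$.*

(ii) *A bounded sequence is $\sigma$-null if and only if its means tend to $0$ along every block sequence.*

(iii) *Let $d_n\ge0$ and $E_kd_{n+j}\to0$. Let $(f_n)$ be bounded, with $\limsup_i f_{n_i}\le0$ whenever $n_i\to\infty$ and $d_{n_i}\to0$. Then $\limsup_kE_kf_{n+j}\le0$.*

*Proof* (i) Fix $\eta>0$, and $\delta>0$ with $\delta\sup|g_n|\le\eta$. An interval $I$ far enough out splits into pieces of weight in $[\delta,2\delta]$ and a remainder of weight below $\delta$. By hypothesis the mean of $g_n$ on each piece is at most $\eta$. Hence $\sum_I\sigma_ng_n\le\eta+\eta\sigma(I)$. If $a_n\ge2\eta/c$ on $I=[m,m')$, it follows that $a_{m'}\le a_m+\eta-\eta\sigma(I)$. So $a_n<2\eta/c$ infinitely often, and $\limsup a_n\le2\eta/c+\eta$.

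(ii) Necessity follows from $\sum_{[m,m')}\sigma_na_n=A_{m'}-A_m+\sum_{[m,m')}\sigma_nA_n$. For sufficiency, apply (i) to $\pm\operatorname{Re}A_n$ and $\pm\operatorname{Im}A_n$.

(iii) For each $\varepsilon>0$ there is $C$ with $f_n\le\varepsilon+Cd_n$ for large $n$. ∎

## 3 Main results

**Assumption 3.1**

- (B1) $L$ is quasi-monotone and $\ell_0$-Lipschitz on $H$.
- (B2) If $z_k\in K$, $z_k\rightharpoonup z$ and $Lz_k\to0$, then $z\in M$.
- (B3) $T$ is quasi-nonexpansive and demiclosed, each $S_n:H\to H$ is nonexpansive, and $h:H\to H$ is a $\lambda$-contraction.
- (B4) $\Gamma:=VI(K,L)\cap F(T)\ne\emptyset$.
- (B5) $\sigma_n\in(0,1)$, $\sigma_n\to0$, $\sum\sigma_n=\infty$, and $0\le\xi_n=o(\sigma_n)$.

**Algorithm 3.2** Take $q_0,q_1\in H$, $\zeta_1>0$ and $\mu\in(0,1)$.

*Step 1.* Choose $\theta_n\ge0$ with $\theta_n\|q_n-q_{n-1}\|\le\xi_n$. Put $w_n=q_n+\theta_n(S_nq_n-S_nq_{n-1})$, and compute $z_n,p_n$ by (1.1).

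*Step 2.* Put
$$q_{n+1}=\sigma_nh(q_n)+(1-\sigma_n)Tp_n,\qquad \zeta_{n+1}=\min\Big\{\zeta_n,\frac{\mu\|w_n-z_n\|}{\|Lw_n-Lz_n\|}\Big\},$$
where the quotient is $+\infty$ if $Lw_n=Lz_n$.

A set $\{t_1<t_2<\cdots\}$ is *sparse* if $t_i-t_{i-1}\to\infty$. It is *very sparse* if $\inf_{i\ge2}\sigma_{t_i}(t_i-t_{i-1})>0$. We consider three conditions on the parameters alone.

- **(R)** $(e^{\mathrm i\omega n})$ is $\sigma$-null for every $\omega\in(0,2\pi)$ (nonresonance).
- **(S)** Every sparse set is $\sigma$-null.
- **(V)** Every very sparse set is $\sigma$-null.

Since $\sigma_n\to0$, (S) implies (V).

**Remark 3.3**

(i) This is the algorithm of [1]. We omit its stopping test $z_n=w_n$, which does not guarantee $w_n\in F(T)$.

(ii) Condition (B2) holds for every monotone $L$. If $L$ is sequentially weakly continuous, as in [1], it says only that the zeros of $L$ in $K$ lie in $M$. This is true when $L$ is pseudo-monotone or has no zero in $K$. Example 5.1 shows that the theorem of [1] is false without some such hypothesis.

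(iii) Conditions (R) and (S) hold for all nonincreasing parameters, for those of Wittmann and Xu, and for many irregular ones (Example 5.7).

## 4 Convergence analysis

Assumption 3.1 is in force. The letter $C$ denotes constants independent of $n$ and $k$. The first two lemmas follow standard arguments; compare [9].

**Lemma 4.1** *Let $z_k\in K$, $z_k\rightharpoonup z$ and $g_k\to0$. Suppose that $\langle Lz_k-g_k,y-z_k\rangle\ge0$ for all $y\in K$. Then $z\in M$. In particular, $VI(K,L)=M$.*

*Proof* If $Lz_k\to0$ along a subsequence, use (B2). Otherwise $\liminf\|Lz_k\|>0$. For $y\in K$ put
$$y_k=y+\big(|\langle g_k,y-z_k\rangle|+1/k\big)Lz_k/\|Lz_k\|^2.$$
Then $y_k\to y$ and $\langle Lz_k,y_k-z_k\rangle>0$. Hence $\langle Ly_k,y_k-z_k\rangle\ge0$, and so $\langle Ly,y-z\rangle\ge0$. Constant sequences give the last assertion. ∎

Thus $\Gamma$ is closed and convex, and there is a unique point $q^*=P_\Gamma h(q^*)$. Put $e_n=\|w_n-z_n\|$ and $g_n=(w_n-p_n)/\zeta_n$.

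**Lemma 4.2** *There is $\kappa>0$ such that, for large $n$ and all $y\in M$,*
$$\|p_n-z_n\|\le e_n,\qquad \|p_n-y\|^2\le\|w_n-y\|^2-\kappa e_n^2.\tag{4.1}$$
*If $n_i\to\infty$ and $e_{n_i}\to0$, then every weak cluster point of $(q_{n_i})$ lies in $M$.*

*Proof* The sequence $\zeta_n$ is nonincreasing with limit at least $\min\{\zeta_1,\mu/\ell_0\}$. Also $\|p_n-z_n\|\le\mu\zeta_ne_n/\zeta_{n+1}$. The characterization of $P_K$ gives
$$\langle Lz_n-g_n,y-z_n\rangle\ge0\qquad(y\in K).\tag{4.2}$$
So $\langle g_n,z_n-y\rangle\ge0$ for $y\in M$, and (4.1) follows from the identity
$$\|p_n-y\|^2-\|w_n-y\|^2=\|p_n-z_n\|^2-e_n^2-2\zeta_n\langle g_n,z_n-y\rangle.$$
Since $\|w_n-q_n\|\le\xi_n$, the last assertion follows from (4.2) and Lemma 4.1. ∎

For $y\in\Gamma$ define $d_n(y)=\|w_n-y\|^2-\|Tp_n-y\|^2$. From now on $n$ is large enough for (4.1), so that
$$d_n(y)\ge\kappa e_n^2+\big(\|p_n-y\|^2-\|Tp_n-y\|^2\big)\ge\kappa e_n^2.\tag{4.3}$$

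**Lemma 4.3** *The iterates are bounded. For $y\in\Gamma$,*
$$\big|d_n(y)-\|q_n-y\|^2+\|q_{n+1}-y\|^2\big|\le C\sigma_n.\tag{4.4}$$
*For every block sequence and every $j\ge0$,*
$$\sum_{n\in I_k}d_{n+j}(y)\le C,\qquad E_kd_{n+j}(y)\to0.\tag{4.5}$$
*Moreover, $q_n\to q^*$ provided that every block sequence satisfies*
$$\limsup_kE_k\langle h(q^*)-q^*,q_{n+1}-q^*\rangle\le0.\tag{4.6}$$

*Proof* By (4.1),
$$\|q_{n+1}-y\|\le(1-(1-\lambda)\sigma_n)\|q_n-y\|+\sigma_n\|h(y)-y\|+\xi_n.$$
This gives boundedness. Hence $\|w_n-q_n\|+\|q_{n+1}-Tp_n\|\le C\sigma_n$, which gives (4.4). Summing (4.4) and using $\max_{I_k}\sigma_n\to0$ gives (4.5). Finally, $a_n=\|q_n-q^*\|^2$ satisfies
$$\begin{aligned}a_{n+1}&\le\|\sigma_n(h(q_n)-h(q^*))+(1-\sigma_n)(Tp_n-q^*)\|^2+2\sigma_n\langle h(q^*)-q^*,q_{n+1}-q^*\rangle\\&\le(1-(1-\lambda^2)\sigma_n)a_n+C\xi_n+2\sigma_n\langle h(q^*)-q^*,q_{n+1}-q^*\rangle.\end{aligned}$$
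Apply Lemma 2.4(i). ∎

In the next two lemmas, $T$ is critically nonexpansive at $p\in\Gamma$, and $(I_k)$ is a block sequence along which
$$E_kq_{n+j}\rightharpoonup b_j\qquad(j\ge0).$$
By a diagonal argument, every block sequence has such a subsequence. Put $B_{t,J}=J^{-1}\sum_{j=0}^{J-1}b_{t+j}$. Call $(b,b')$ a *link at $y\in\Gamma$* if $b\in M$ and
$$\|Tx-y\|^2-2\langle Tx-y,b'-y\rangle\le\|x-y\|^2-2\langle x-y,b-y\rangle\qquad(x\in H).\tag{4.7}$$
The proof of (iii) below adapts the averaging argument of Baillon's theorem [3].

**Lemma 4.4**

(i) *Uniformly over links at $y$ with $\|b\|,\|b'\|\le\sup\|q_n\|$,*
$$2\langle q_n-y,b-y\rangle\le2\langle q_{n+1}-y,b'-y\rangle+d_n(y)+C\sigma_n.\tag{4.8}$$

(ii) *Each $(b_j,b_{j+1})$ is a link at every $y\in\Gamma$.*

(iii) *There is $c\in\Gamma$ such that $B_{t_J,J}\rightharpoonup c$ as $J\to\infty$, for every choice of $(t_J)$.*

*Proof* (i) Add (4.7) with $x=p_n$ to the inequality $\|p_n-b\|^2\le\|w_n-b\|^2$, expanded about $y$. This gives
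$$2\langle w_n-y,b-y\rangle\le2\langle Tp_n-y,b'-y\rangle+d_n(y).$$
Now replace $w_n$ by $q_n$ and $Tp_n$ by $q_{n+1}$, at a cost of $C\sigma_n$.

(ii) Suppose $n_i\to\infty$ and $d_{n_i}(p)\to0$. By (4.3), $(p_{n_i})$ is critical and $p_{n_i}-q_{n_i}\to0$. The weak cluster points of $(q_{n_i})$ lie in $M$ by Lemma 4.2. Moreover, for each $x$,
$$\limsup_if_{n_i}\le0,\qquad f_n:=\|Tx-q_{n+1}\|^2-\|x-q_n\|^2.\tag{4.9}$$
Lemma 2.4(iii), applied to $\langle v-P_Mv,q_n-P_Mv\rangle$ with $v=b_j$, shows that $b_j\in M$. Applied to $f_n$, it gives $\limsup_kE_kf_{n+j}\le0$. Expand $f_{n+j}$ about $y$. The mean of $\|q_{n+j+1}-y\|^2-\|q_{n+j}-y\|^2$ tends to $0$ by (4.4) and (4.5), and what remains is (4.7).

(iii) Let $c$ be a weak cluster point of $(B_{t_J,J})$. Then $c\in M$. Averaging (4.7) over $t_J\le j<t_J+J$ shows that $(c,c)$ is a link. This means $\|Tx-c\|\le\|x-c\|$ for all $x$, so $c\in\Gamma$.

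Taking $x=y'\in\Gamma$ in (4.7), and then exchanging $y$ and $y'$, shows that $\langle y'-y,b_j\rangle$ does not depend on $j$. Any two such cluster points $c,c'$ therefore satisfy $\langle c-c',c\rangle=\langle c-c',c'\rangle$, so they coincide. ∎

**Lemma 4.5** *We have $\sup_t\|B_{t,J}-c\|\to0$ as $J\to\infty$ in each of the following cases:*

- (a) *(S) holds;*
- (b) *$T$ is nonexpansive and (V) holds;*
- (c) *$\dim H<\infty$;*
- (d) *$T$ is nonexpansive and $L$ is monotone.*

*Proof* Case (c) follows from Lemma 4.4(iii). In the other cases we pass freely to subsequences, and assume the blocks disjoint and increasing. We construct a Toeplitz kernel $G$ with
$$\Big\|\sum_j\alpha_j(b_j-p)\Big\|^2\le\sum_{i,j}\alpha_i\alpha_jG(i,j)\tag{4.10}$$
for all finitely supported real $\alpha$.

This suffices. Let $\nu$ be the Herglotz measure of $G$, and put $\Phi_J(\omega)=J^{-1}\sum_{j<J}e^{\mathrm ij\omega}$. Then
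$$\|B_{t,J}-B_{0,J'}\|^2\le2\int_{\omega\ne0}(|\Phi_J|^2+|\Phi_{J'}|^2)\,d\nu.$$
Let $J'\to\infty$, using weak lower semicontinuity of the norm, and then let $J\to\infty$.

*Case (a).* The closed convex hull $X$ of $\{q_n-p\}$ is bounded and separable, so it is compact and metrizable in the weak topology. The same holds for $\Omega=X^{\{0,1,\dots\}}$, on which the shift $\Sigma$ is continuous. Put $Q_n=(q_{n+j}-p)_{j\ge0}$. We may assume that the probability measures $\pi_k=E_k\delta_{Q_n}$ converge weakly to a measure $\pi$.

Let $x\in\operatorname{supp}\pi$. Each open neighbourhood $O$ of $x$ has $\liminf\pi_k(O)>0$. By (4.5), there are therefore $n_r\to\infty$ with $Q_{n_r}\to x$ and $d_{n_r+j}(p)\to0$ for all $j$. By Lemma 4.2, (4.9) and (4.4), each $(p+x_j,p+x_{j+1})$ is a link at $p$. Taking $n=n_r+i$ in (4.8) shows that $x$ lies in the Borel set
$$\Omega_0=\{x\in\Omega:\langle x_i,x_j\rangle\le\langle x_{i+1},x_{j+1}\rangle\ \ \forall i,j\}.$$

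Fix $i,j$ and a rational number $s$. Put
$$A=\{x\in\Omega_0:\langle x_i,x_j\rangle\le s<\langle x_{i+1},x_{j+1}\rangle\}.$$
Then $\Sigma^mA\cap A=\emptyset$ for $m\ge1$. Suppose that $\pi(A)>0$, and take a compact $A'\subset A$ with $\pi(A')=2\eta>0$.

For each $J$, separate $A'$ from $\bigcup_{m=1}^J\Sigma^mA'$ by disjoint open sets $O',O''$. Put $O_J=O'\cap\bigcap_{m=1}^J\Sigma^{-m}O''$. This open set contains $A'$, so $\pi_k(O_J)>\eta$ for large $k$. The set $\{n:Q_n\in O_J\}$ has all gaps greater than $J$. If $k_J$ increases fast enough, then
$$D=\bigcup_J\{n\in I_{k_J}:Q_n\in O_J\}$$
is sparse and $E_{k_J}1_D(n)>\eta$. This contradicts (S).

Hence $\langle x_i,x_j\rangle=\langle x_{i+1},x_{j+1}\rangle$ almost everywhere, and $G(i,j)=\int\langle x_i,x_j\rangle\,d\pi$ is Toeplitz. Since $\langle b_j-p,v\rangle=\int\langle x_j,v\rangle\,d\pi$ for all $v$, the Cauchy–Schwarz inequality gives (4.10).

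*Cases (b) and (d).* Put $G(i,j)=\lim_kE_k\langle q_{n+i}-p,q_{n+j}-p\rangle$, along a subsequence. Convexity gives (4.10). Fix $l\ge1$ and put $\Delta_n=\|q_{n+l}-q_n\|$. By polarization, (4.4) and (4.5), the kernel $G$ is Toeplitz once we prove
$$E_k|\Delta_{n+j+1}^2-\Delta_{n+j}^2|\to0\qquad(j\ge0).\tag{4.11}$$

In case (b), $\Delta_{n+1}\le\Delta_n+\alpha_n$, where $\alpha_n=2e_n+2e_{n+l}+C(\sigma_n+\sigma_{n+l})$. By (4.3) and (4.5), $\sum_{I_k}\alpha_{n+j}^2\le C_1$ for some $C_1$. Thus $E_k\alpha_{n+j}\to0$, and it remains to show that for every $\varepsilon>0$ the set
$$Z_k=\{n\in I_k:\Delta_{n+j}-\Delta_{n+j+1}>\varepsilon\}$$
has $\sigma(Z_k)\to0$.

Choose $N$ with $N\varepsilon>1+\sup\Delta_n$. Split $Z_k$ into $N$ subsets by taking every $N$th element, and let $t_1<t_2<\cdots$ be one of them. The interval $[t_{i-1},t_i)$ contains $N$ drops of size $\varepsilon$, so $\sum\alpha_{n+j}\ge1$ over it. By Cauchy–Schwarz,
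$$\sum_i(t_i-t_{i-1})^{-1}\le C_1.$$
For $\delta>0$, the elements with $\sigma_{t_i}(t_i-t_{i-1})<\delta$ therefore have total weight at most $\delta C_1$. The weight of $t_1$ tends to $0$. The remaining elements, collected over all $k$ with one subset per block, form a finite or very sparse set. Their weight in $I_k$ tends to $0$ by (V). Hence $\limsup\sigma(Z_k)\le N\delta C_1$, and $\delta$ is arbitrary.

In case (d), put $m=n+l$. Monotonicity and (4.2) give $\langle g_n-g_m,z_n-z_m\rangle\ge0$. Therefore
$$\begin{aligned}\|p_n-p_m\|^2-\|w_n-w_m\|^2&\le\|(p_n-z_n)-(p_m-z_m)\|^2-2\langle\zeta_ng_n-\zeta_mg_m,z_n-z_m\rangle\\&\le2e_n^2+2e_m^2+C(\zeta_n-\zeta_m).\end{aligned}$$
So $\Delta_{n+1}^2-\Delta_n^2\le C(e_n^2+e_m^2+\sigma_n+\sigma_m+\zeta_n-\zeta_m)$. The right side has bounded sums over $I_k+j$. Hence the total variation of $\Delta_n^2$ on $I_k+j$ is bounded in $k$, which gives (4.11). ∎

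**Theorem 4.6** *Under Assumption 3.1, $q_n\to q^*$ if and only if $(\|q_{n+1}-q_n\|)$ is $\sigma$-null.*

*Proof* Necessity is clear. For sufficiency, suppose that $d_n(q^*)+\|q_{n+1}-q_n\|\to0$ along a subsequence. Along it, $e_n\to0$ and $p_n-Tp_n\to0$, so the weak cluster points of $q_{n+1}$ lie in $\Gamma$. Every $z\in\Gamma$ satisfies $\langle h(q^*)-q^*,z-q^*\rangle\le0$. Now (4.5) and Lemma 2.4(ii), (iii) give (4.6). ∎

**Theorem 4.7** *Let Assumption 3.1 and (R) hold. Then Algorithm 3.2 converges strongly to $q^*=P_\Gamma h(q^*)$ in each of the following cases:*

- (a) *$T$ is critically nonexpansive at some point of $\Gamma$, and (S) holds;*
- (b) *$T$ is nonexpansive, and (V) holds;*
- (c) *$T$ is critically nonexpansive at some point of $\Gamma$, and $\dim H<\infty$;*
- (d) *$T$ is nonexpansive, and $L$ is monotone.*

*Proof* By Lemma 4.3, it suffices to show that $b_1=c$ for every block sequence as in Lemma 4.4. Put $\beta_j=b_j-c$ and $\varepsilon_n=d_n(c)+C\sigma_n$. By Lemma 4.4,
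$$\langle q_n-c,\beta_j\rangle\le\langle q_{n+1}-c,\beta_{j+1}\rangle+\varepsilon_n\qquad(j\ge0).\tag{4.12}$$
By (4.5), $\sum_{I_k}\varepsilon_n\le C_2$ for some $C_2$.

Taking means in (4.12) at the index $n+i$ gives $\langle\beta_i,\beta_j\rangle\le\langle\beta_{i+1},\beta_{j+1}\rangle$. As in the nonlinear mean ergodic theorems of [19], the limits $\lim_t\langle\beta_{t+i},\beta_{t+j}\rangle$ exist and form a positive semidefinite Toeplitz kernel. Let $\vartheta$ be its Herglotz measure. Since these limits dominate $\langle\beta_i,\beta_j\rangle$,
$$\Big\|\sum_j\alpha_j\beta_j\Big\|^2\le\int\Big|\sum_j\alpha_je^{\mathrm ij\omega}\Big|^2d\vartheta\qquad(\alpha_j\ge0).\tag{4.13}$$
Also $\vartheta(\{0\})\le\int|\Phi_J|^2d\vartheta=\lim_t\|B_{t,J}-c\|^2$. Lemma 4.5 now gives $\vartheta(\{0\})=0$.

Fix $N$. Cut $I_k$ into $N$ consecutive intervals $I_k^r$ with $\sigma(I_k^r)/\sigma(I_k)\to1/N$. For each $r$ these form a block sequence; denote its means by $E_k^r$. Let $m=\max I_k^r$. Iterating (4.12) from $n+1$ to $m+1$ and averaging over $n\in I_k^r$ gives
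$$E_k^r\langle q_{n+1}-c,\beta_1\rangle\le\|q_{m+1}-c\|\,\|E_k^r\beta_{m+1-n}\|+\sum_{n\in I_k^r}\varepsilon_n.$$
By (4.13), (R) and dominated convergence,
$$\|E_k^r\beta_{m+1-n}\|^2\le\int|E_k^re^{\mathrm in\omega}|^2d\vartheta\longrightarrow\vartheta(\{0\})=0.$$
Combining the $N$ pieces yields
$$\|\beta_1\|^2=\lim_kE_k\langle q_{n+1}-c,\beta_1\rangle\le C_2/N.$$
Since $N$ is arbitrary, $b_1=c$. ∎

For $a>1$ define the test parameters
$$\sigma_n=\frac1{i+1}\ \text{ if } n=\lfloor i^a\rfloor,\ i\ge1,\qquad \sigma_n=2^{-n}\ \text{ otherwise}.\tag{4.14}$$

**Theorem 4.8** *Let $H$ be infinite-dimensional, and let $(\sigma_n)$ be as in (B5).*

(i) *Algorithm 3.2 converges strongly for all data satisfying Assumption 3.1 with $T$ critically nonexpansive at a point of $\Gamma$ if and only if (R) and (S) hold.*

(ii) *With the parameters (4.14), it converges strongly for all data satisfying Assumption 3.1 with $T$ nonexpansive if and only if $a<2$.*

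(iii) *For non-integer $a>2$, the parameters (4.14) satisfy (R), so Theorem 4.7(d) applies. Nevertheless, the algorithm fails to converge even weakly for some nonexpansive $T$ and some pseudo-monotone, Lipschitz, sequentially weakly continuous $L$ satisfying Assumption 3.1.*

*Proof* Part (i) follows from Theorem 4.7(a) and Examples 5.3 and 5.5.

For (4.14), a block contains the points $\lfloor i^a\rfloor$ with $i\in[N,N']$, where $N'/N$ is bounded, and it has length $O(N^a)$. The weight of its other points tends to $0$. For non-integer $a>1$ and $\omega\in(0,2\pi)$, it is known [4] that
$$N^{-1}\sum_{i\le N}e^{\mathrm i\omega\lfloor i^a\rfloor}\to0.$$
Partial summation then gives (R).

A very sparse set contains only $O(N^{a-1})$ of the points $\lfloor i^a\rfloor$ of the block, and their total weight is $O(N^{a-2})$. So (V) holds for $a<2$, and Theorem 4.7(b) applies. For $a=2$, the block means of $e^{\mathrm i\pi n/2}$ tend to $(1+\mathrm i)/2$, so Example 5.3 applies. For $a>2$, use Example 5.6. ∎

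## 5 Examples

In all examples $\theta_n=0$ and $h\equiv u$ is constant. Unless stated otherwise, $K=H$ and $L=0$, so that $p_n=q_n$.

**Example 5.1** (A hypothesis such as (B2) is needed.) On $\mathbb R$ take $K=[-1,1]$, $Lx=|x|$, $Tx=4x/7$, $\zeta_1=\mu=1/2$ and $u=q_0=q_1=-2/3$. All assumptions of [1] hold, and $\Gamma=\{0\}$. But $z_n=-1$, $p_n=-7/6$ and $q_n=-2/3$ for all $n$. Thus $\|q_{n+1}-q_n\|=0$, although the limit is not in $\Gamma$.

**Example 5.2** (No parameters work for all quasi-nonexpansive mappings.) Put $\kappa=(1-\sup\sigma_n)^{-1}$, and define on $\mathbb R^2$
$$T(x_1,x_2)=\big(\min\{x_2^+,\kappa(x_2-x_1)^+\},\ \min\{x_1^+,\kappa(x_1-x_2)^+\}\big).$$
This map is Lipschitz, $F(T)=\{0\}$ and $\|Tx\|\le\|x\|$. With $u=(1,1)$ and $q_1=(1,0)$, the iterate $q_{n+1}$ alternates between $(\sigma_n,1)$ and $(1,\sigma_n)$.

**Example 5.3** (Necessity of (R).) Identify a plane in $H$ with $\mathbb C$. Let $T$ be the projection onto it followed by multiplication by $e^{-\mathrm i\omega}$, and take $u=1$, $q_1=0$. Then $A_n=e^{\mathrm i\omega(n-1)}q_n$ satisfies the recursion of Definition 2.3 with $a_n=e^{\mathrm i\omega n}$. A limit of $q_n$ must be the fixed point $0$. So $q_n$ converges only if $(e^{\mathrm i\omega n})$ is $\sigma$-null.

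The next two examples use a curve that escapes weakly to $0$ while slowing down, in the spirit of Genel and Lindenstrauss [5]. Let $(\tau_j)_{j\ge0}$ be increasing, concave and unbounded, with $\tau_0=0$ and $\tau_1\ge1$. In $L^2(0,\infty)$ put
$$y_j=1_{[\tau_j,\tau_j+1]},\qquad \chi(F)=\max_{j\in F}y_j\ \ (F\text{ finite}),\qquad\chi(\emptyset)=0.$$
For $D=\{t_1<t_2<\cdots\}$ put $F_n=\{n-t:t\in D,\ t\le n\}$. Then $F_{n-1}+1\subset F_n$ and $\langle\chi(F_n),y_0\rangle=1_D(n)$.

We regard $L^2(0,\infty)$ as a subspace of $H$. Its orthogonal complement is taken to contain an orthonormal family $\mathbf e_j$ $(j\in\mathbb Z)$, $\mathbf f_n$ $(n\ge0)$.

**Lemma 5.4**

(i) $\langle\chi(F+1),y_{j+1}\rangle\ge\langle\chi(F),y_j\rangle$.

(ii) *Suppose that all elements of $F'$ except the least are at least $g$. Suppose also that $\chi(F),\chi(F'),\chi(F+1),\chi(F'+1)$ have squared norm at most $B$, where $B\ge1$. Put $\varpi=\max\{\tau_{j+1}-\tau_j:\tau_{j+1}+1>\tau_g\}$. Then*
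$$\langle\chi(F+1),\chi(F'+1)\rangle\ge\langle\chi(F),\chi(F')\rangle-6B\varpi.$$

*Proof* (i) Let $d_-$ and $d_+$ be the distances from $\tau_j$ to the nearest $\tau_i$, $i\in F$, with $i\le j$ and with $i>j$, respectively ($\infty$ if there is none). Then
$$\langle\chi(F),y_j\rangle=\min\{1,(1-d_-)^++(1-d_+)^+\}.$$
By concavity, shifting all indices by $1$ does not increase $d_\pm$.

(ii) Let $j=\min F'$ and write $\chi(F')=y_j+(\chi(F')-y_j)$. Part (i) handles the first term. The second is supported in $[\tau_g,\infty)$, before and after the shift. Every interval that meets this half-line, before or after the shift, moves by at most $\varpi$. Each union of such intervals has at most $B$ components. So each of $\chi(F)$, $\chi(F')$ and $y_j$ changes by at most $2B\varpi$ in $L^1(\tau_g,\infty)$. ∎

**Example 5.5** (Necessity of (S).) Let $D$ be sparse and not $\sigma$-null.

*Step 1: the curve.* Choose integers $N_0=0$, $N_1=1$, $N_2,\dots$ with nondecreasing increments, such that $t_{i+1}\le N_{k+1}$ whenever $t_i-t_{i-1}\le N_k$. Let $\tau$ interpolate $\tau_{N_k}=k$ linearly. For each $n$, the $\tau$-values of all elements of $F_n$ except the least lie in an interval of length $2$. Hence $s_n=\chi(F_n)$ has norm at most $2$.

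Put $y_{-1}=0$. Let $\mathcal C\subset H\times H$ be the closed convex cone generated by the pairs $(y_{j-1},y_j)$, $j\ge0$. Write $x\preceq x'$ if $\langle x,b\rangle\le\langle x',b'\rangle$ for all $(b,b')\in\mathcal C$. By Lemma 5.4(i), $s_{n-1}\preceq s_n$. Likewise $b\preceq b'$ on $\mathcal C$, so $\|b\|\le\|b'\|$ there. Since $D$ is sparse, every weak cluster point of $(s_{n-1},s_n)$ is $(0,0)$ or a generator of $\mathcal C$.

*Step 2: an auxiliary mapping.* For $x\in H$, the concave function $2\langle x,b\rangle-\|b'\|^2$ tends to $-\infty$ at infinity on $\mathcal C$. Choose a maximizer $(\bar b,\bar b')$, and put $T_1x=\bar b'$. Optimality gives $x\preceq T_1x$ and $\langle x,\bar b\rangle=\|\bar b'\|^2$. Hence
$$\|x-\bar b\|^2\le\|x\|^2-\|T_1x\|^2.\tag{5.1}$$
Removing the $y_0$-component of $b'$ preserves $\mathcal C$, so $T_1x\perp y_0$.

*Step 3: the trajectory.* Put $v_1=0$, $r_1=1$, and
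$$v_{n+1}=\sigma_ny_0+(1-\sigma_n)T_1v_n,$$
$$r_{n+1}^2=4\sigma_n^2+(1-\sigma_n)^2r_n^2+\tfrac12\sigma_n(1-\sigma_n)r_n1_D(n),\qquad r_{n+1}>0.$$
Since $\|v_{n+1}\|^2\le\sigma_n^2+(1-\sigma_n)^2\|v_n\|^2$, we have $v_n\to0$ and $r_n>2\|v_n\|$. Also
$$(1-\sigma_n)r_n+\tfrac14\sigma_n1_D(n)\le r_{n+1}\le(1-\sigma_n)r_n+2\sigma_n.$$
Thus $r_n\le2$, $r_{n+1}-r_n\to0$ and $r_n\not\to0$.

Choose $\eta_n>0$ so that $x_n=T_1v_n+\frac14r_ns_n+\eta_n\mathbf f_n$ has norm $r_n$. Put
$$u=y_0+2\mathbf f_0,\qquad q_1=2\mathbf f_0,\qquad q_{n+1}=\sigma_nu+(1-\sigma_n)x_n.$$
The points $q_n$ are distinct and nonzero, and $\|q_{n+1}\|^2=r_{n+1}^2+\sigma_n^2$. The $L^2$-part of $q_{n+1}$ is $v_{n+1}+\frac14(1-\sigma_n)r_ns_n$. It follows that $q_n\preceq x_n$ and $\|x_n\|<\|q_n\|$ for all $n$. It also follows that all weak cluster points of $(q_n,x_n)$ lie in $\mathcal C$.

*Step 4: the mapping.* Define $Tq_n=x_n$, and $T=T_1$ elsewhere. Then $T0=0$, and $x\preceq Tx$ and $\|Tx\|\le\|x\|$ for all $x$.

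Let $(a_k)$ be critical at $0$, with $(a_k,Ta_k)\rightharpoonup(b,b')$. No single $q_n$ occurs in it infinitely often. So (5.1) and Step 3 give $(b,b')\in\mathcal C$. Therefore
$$\|Tx-Ta_k\|^2-\|x-a_k\|^2\to\|Tx\|^2-\|x\|^2-2\big(\langle Tx,b'\rangle-\langle x,b\rangle\big)\le0.$$
Hence $T$ is critically nonexpansive at $0$. We do not claim that it is continuous. The iterates do not converge strongly, because $q_{t_i}\rightharpoonup0$ while $\|q_n\|\not\to0$.

**Example 5.6** (Failure for a pseudo-monotone operator and a nonexpansive mapping.) Take (4.14) with $a>2$, and let $t_i=\lfloor i^a\rfloor$. Choose $\Lambda\ge2$, $\gamma$ and $\varepsilon$ with
$$\tfrac12<\gamma<\gamma+\varepsilon<\gamma':=(1-1/a)e^{-1/\Lambda}.$$

*Step 1: the trajectory.* Put $\tau_j=\Lambda\log(1+\log(1+j))$. Let $F_n^-$ be $F_n$ without its least element. Then $F_n^-\subset[cn^{1-1/a},n]$ for some $c>0$, so $B=\sup\|\chi(F_n)\|^2$ is finite.

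If $\tau_{j+1}+1>\tau_g$, then $e(j+2)>g^{\exp(-1/\Lambda)}$. Also $\tau_{j+1}-\tau_j\le\Lambda/(j+1)$. So Lemma 5.4(ii) applies to $F'=F_{m-1}$ and to $F'=F_{m-1}^-$ with $\varpi=O(m^{-\gamma'})$.

Put
$$X_n=\sum_{l\ge0}(l+1)^{-1/2-\varepsilon}\mathbf e_{n+l},\qquad U=4B+\|X_0\|^2+1,\qquad\rho_i=\min\Big\{2,1+\frac{U-1}{i+1}\Big\},$$
$$s_n=\begin{cases}y_0+2\chi(F_n^-),&n=t_i,\\ \rho_i\chi(F_n)+(2-\rho_i)\chi(F_n^-),&t_i<n<t_{i+1}.\end{cases}$$
With numbers $\eta_n\ge0$ to be chosen in Step 3, define $u=Uy_0$ and
$$x_n=s_n+X_n+\eta_n\mathbf f_n,\qquad q_1=X_0+\eta_0\mathbf f_0,\qquad q_{n+1}=\sigma_nu+(1-\sigma_n)x_n.$$

For $t_i\le n-1<t_{i+1}$ put $\hat s_n=\rho_i\chi(F_{n-1})+(2-\rho_i)\chi(F_{n-1}^-)$. Let $\hat s_n^+$ be the same expression with both sets shifted by $1$. For large $n$, the $L^2$-part of $q_n$ lies pointwise between $0$ and $\hat s_n+2^{1-n}Uy_0$, and $s_n\ge\hat s_n^+$. Moreover, $\langle X_{n-1},X_{m-1}\rangle=\langle X_n,X_m\rangle\ge0$. Lemma 5.4(ii) therefore gives
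$$\langle q_n,q_m\rangle\le\langle x_n,x_m\rangle+Cm^{-\gamma'}+\delta_n+\delta_m\qquad(n<m).\tag{5.2}$$
Here $(\delta_n)$ is nonnegative, summable and independent of the $\eta_n$. Its first terms absorb the finitely many small indices. The operator $L$ will compensate the term $Cm^{-\gamma'}$.

*Step 2: the operator.* We use a factorization of the triangular matrix (compare [11]) and the ordering idea of Afriat [2]. Put
$$W_m=\sum_{l=0}^{m-1}(l+1)^{-1/2+\varepsilon}\mathbf e_{m-2-l}.$$
Then $\|W_m\|\le Cm^\varepsilon$, and $\langle W_m,X_{n-1}\rangle=0$ for $n\ge m$. For $1\le n<m$ this inner product is a sum of $m-n$ terms, each at least $1/(m-n)$, so it is at least $1$. Put
$$\omega_n=n^{-\gamma}/24,\qquad\nu_n=12\omega_n\mathbf e_{n-1}+(1-144\omega_n^2)^{1/2}\,W_n/\|W_n\|.$$
These are unit vectors. Since $\sigma_n\le1/2$, there is $c'>0$ such that
$$6\omega_n\le\langle\nu_n,q_n\rangle\le12\omega_n,\qquad\langle\nu_n,q_m\rangle=0,\qquad\langle\nu_m,q_n\rangle\ge c'm^{-\varepsilon}\qquad(n<m).\tag{5.3}$$

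Write $[t]=\min\{1,t^+\}$. Put $\ell_n(x)=\langle\nu_n,x\rangle/\omega_n-3$ and $\alpha_n=100^{-n^2}\omega_n$. Define
$$A=\sum_n\alpha_n[\ell_n]\nu_n,\qquad\varphi_n=[\min\{\ell_n,-\ell_1,\dots,-\ell_{n-1}\}],\qquad L=\Big(1+\sum_n\frac{\omega_n}{\alpha_n}\varphi_n\Big)A.$$
The sets $\{\varphi_n>0\}$ are disjoint. The operator $A$ is monotone and Lipschitz, so $L$ is pseudo-monotone. Also $L0=0$.

Where $\varphi_n>0$, the operator $A$ equals its tail $\sum_{m\ge n}\alpha_m[\ell_m]\nu_m$. This tail is bounded by $2\alpha_n$ and is $2\alpha_n/\omega_n$-Lipschitz, while $\varphi_n$ is $1/\omega_n$-Lipschitz. Hence $(\omega_n/\alpha_n)\varphi_nA$ is bounded by $2\omega_n$ and is $4$-Lipschitz. By disjointness, $L$ is Lipschitz. It is also a uniform limit of continuous functions of finitely many linear functionals, so it is sequentially weakly continuous. Thus (B1) and (B2) hold.

If $\|x-q_n\|\le2\omega_n$, then (5.3) gives $\varphi_n(x)=1$, and so
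$$\|Lx-\omega_n\nu_n\|\le3\cdot100^{-n}\omega_n.$$
Take $\zeta_1=1$ and $\mu=1/2$. Then $z_n$ lies in this ball, $\zeta_n=1$ for all $n$, and
$$p_n=q_n-Lz_n=q_n-\omega_n\nu_n+\epsilon_n,\qquad\|\epsilon_n\|\le100^{-n}.$$
The vector $\epsilon_n$ lies in the closed span of the $\mathbf e_j$. By (5.3), for $n<m$,
$$\langle p_n,p_m\rangle\le\langle q_n,q_m\rangle-c'\omega_mm^{-\varepsilon}+\omega_n^2+\omega_m^2+C(100^{-n}+100^{-m}).$$
For large $m$, the negative term dominates the term $Cm^{-\gamma'}$ in (5.2). Also $\sum\omega_n^2<\infty$. After enlarging $(\delta_n)$, still summable and independent of the $\eta_n$, we obtain
$$\langle p_n,p_m\rangle\le\langle x_n,x_m\rangle+\delta_n+\delta_m\quad(n\ne m),\qquad\|p_n\|^2\ge\|q_n\|^2-\delta_n.\tag{5.4}$$

*Step 3: the mapping.* Choose $\eta_n$ recursively so that $R_n:=\|x_n\|^2=\|q_n\|^2-3\delta_n$. This is possible as long as the prescribed value of $R_n$ is at least $U-1$, because $\|s_n+X_n\|^2\le U-1$. Since $\langle x_n,y_0\rangle=1_D(n)$ and $U\ge1$,
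$$R_{n+1}-U\ge(1-\sigma_n)^2(R_n-U)-\delta_n',\qquad\delta_n'=3\delta_{n+1}+2^{1-n}U.$$
Choose $n_1$ with $\sum_{n\ge n_1}\delta_n'<1$. Then choose $\eta_0$ so large that $R_n\ge U$ for $n\le n_1$. We get $R_n\ge U-1$ for all $n$, so the recursion never stops.

By (5.4), $\|x_n\|\le\|p_n\|$ and $\|x_n-x_m\|\le\|p_n-p_m\|$. The Kirszbraun–Valentine theorem gives a nonexpansive $T:H\to H$ with $T0=0$ and $Tp_n=x_n$. Thus $0\in\Gamma$, and $(q_n)$ is a run of Algorithm 3.2. Finally, $\langle q_{n+1},y_0\rangle$ tends to $1$ along $D$ and to $0$ off $D$. So $(q_n)$ does not converge weakly.

**Example 5.7** (Admissible parameters.) Suppose that $|\sigma_{n+1}-\sigma_n|\le o(\sigma_n)+\delta_n$ with $\sum\delta_n<\infty$. Then the total variation of $\sigma_n$ on $I_k$ tends to $0$, and partial summation gives (R). Condition (S) follows by summing, over the points $t\in I_k$ of a sparse set, the inequality
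$$\sigma_t\le J^{-1}\sum_{t\le n<t+J}\sigma_n+\sum_{t\le n<t+J}|\sigma_{n+1}-\sigma_n|$$
and then letting $J\to\infty$.

The irregular choice $\sigma_n=(2+\cos n^2)/(n+3)$ is also admissible. It satisfies (R) by Weyl's equidistribution theorem and partial summation. It satisfies (S) because sparse sets have density zero. In contrast, $\sigma_n=(2+\cos n)/(n+3)$ violates (R) at $\omega=1$.

## 6 Conclusion

Under Assumption 3.1, the hypothesis $\|q_{n+1}-q_n\|\to0$ of [1] can be removed for critically nonexpansive mappings without changing the iteration. In infinite dimensions, (R) and (S) together are the exact condition on the parameters. For general quasi-nonexpansive mappings the hypothesis cannot be removed, but it is needed only in the mean.

For nonexpansive mappings and quasi-monotone operators, (R) and (V) together suffice, (R) alone does not, and $a=2$ is the exact threshold for the family (4.14). We have not determined the exact condition for arbitrary parameter sequences in this last setting.

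## References

1. Abuchu, J.A., Ofem, A.E., Işık, H., Ugwunnadi, G.C., Narain, O.K.: Modified inertial viscosity extrapolation method for solving quasi-monotone variational inequality and fixed point problems in real Hilbert spaces. J. Inequal. Appl. **2024**, 38 (2024)
2. Afriat, S.N.: The construction of utility functions from expenditure data. Int. Econ. Rev. **8**, 67–77 (1967)
3. Baillon, J.-B.: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris **280**, 1511–1514 (1975)
4. Boshernitzan, M., Kolesnik, G., Quas, A., Wierdl, M.: Ergodic averaging sequences. J. Anal. Math. **95**, 63–103 (2005)
5. Genel, A., Lindenstrauss, J.: An example concerning fixed points. Isr. J. Math. **22**, 81–86 (1975)
6. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
7. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
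8. Kushner, H.J., Clark, D.S.: Stochastic Approximation Methods for Constrained and Unconstrained Systems. Springer, New York (1978)
9. Liu, H., Yang, J.: Weak convergence of iterative methods for solving quasimonotone variational inequalities. Comput. Optim. Appl. **77**, 491–508 (2020)
10. Maingé, P.-E.: The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. Comput. Math. Appl. **59**, 74–79 (2010)
11. Mathias, R.: The Hadamard operator norm of a circulant and applications. SIAM J. Matrix Anal. Appl. **14**, 1152–1167 (1993)
12. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
13. Suzuki, T.: A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. Proc. Am. Math. Soc. **135**, 99–106 (2007)
14. Suzuki, T.: Reich's problem concerning Halpern's convergence. Arch. Math. **92**, 602–613 (2009)
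15. Tan, B., Fan, J., Qin, X.: Inertial extragradient algorithms for solving variational inequalities and fixed point problems. arXiv:2006.16615
16. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
17. Valentine, F.A.: A Lipschitz condition preserving extension for a vector function. Am. J. Math. **67**, 83–93 (1945)
18. Wang, M., Liu, H., Yang, J.: A reconsideration of quasimonotone variational inequality problems. arXiv:2506.09389
19. Wittmann, R.: Mean ergodic theorems for nonlinear operators. Proc. Am. Math. Soc. **108**, 781–788 (1990)
20. Wittmann, R.: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486–491 (1992)
21. Xu, H.-K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
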